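# TURNPIKE THEOREMS FOR FINITE POPULATIONS

Claude

*Autonomous unpublished manuscript*

In outline, a problem of adaptation is specified by two objects:

$\mathfrak T$, a measurable space of *plans*, with a probability measure $P_0$ from which plans can be drawn;

an *environment*, that is, a sequence of measurable *payoff* functions $\mu_t:\mathfrak T\to(0,\infty)$, $t=1,2,\dots$.

A plan may be read as a genotype, an investment policy or a hypothesis, and $\mu_t(\tau)$ as its fitness, return or likelihood at time $t$. The environment is fixed in advance, but need not be stationary or slowly varying. Holland's reproductive plan (*A new kind of turnpike theorem*, Bull. Amer. Math. Soc. 75 (1969)) starts from $P_0$ and lets every plan multiply according to its payoff, so it carries all of $\mathfrak T$ at all times. A genetic algorithm, a particle filter or a species carries only $N$ individuals. It loses plans by chance, and can recover them by giving a fraction $u$ of each generation to new draws from $P_0$, here called *immigrants*. The question is how large $N$ and $u$ must be for the reproductive plan to remain robust.

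To be precise, let $\bar\mu_t$ be the mean payoff of the population at time $t$, and let $\mu_t^{\ast}=\sup_\tau\mu_t(\tau)$. A plan $\tau$ is *good* if $\sum_t[\mu_t^{\ast}-\mu_t(\tau)]<\infty$, and the population is good if $\sum_t[\mu_t^{\ast}-\bar\mu_t]<\infty$. Call an environment *regular* if $\mu_t^{\ast}$ is bounded away from $0$ and $\infty$ and the good plans have positive measure. Holland's theorem says that the infinite population is good in every regular environment.

When payoffs oscillate no plan need be good, and one compares growth instead. The *regret* with respect to $\tau$ is

$$R_T(\tau)=\sum_{t=1}^T\ln\frac{\mu_t(\tau)}{\bar\mu_t},$$

and the *regret rate* with respect to a set $G$ of measure $P_0(G)=w>0$ is

$$\limsup_{T\to\infty}\frac1{wT}\int_GR_T\,dP_0 .$$

For the infinite population without immigrants this rate is at most zero, by Jensen's inequality.

This note determines the cost of a finite population under both criteria. Suppose first that payoffs lie in $[1,b]$, $b>1$, and that $N$ and $u\in(0,1/2]$ are constant. Throughout, $c$ and $C$ denote positive constants depending only on $b$. Theorem 1 shows that, in every environment and however large $\mathfrak T$ may be, the regret rate is almost surely at most

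$$C\Big(u+\frac1{Nuw}\Big).$$

Theorem 2 shows that if $P_0$ is nonatomic, $w$ is below a constant and $N$ is large, then some periodic environment forces a rate of at least

$$c\Big(u+\frac1{(1+Nuw)\ln^4N}\Big).$$

Under these conditions, and for $Nw\ge\ln^4N$, the best guarantee obtainable with any constant $u$ therefore lies between

$$\frac{c}{\sqrt{Nw}\,\ln^2N}\qquad\text{and}\qquad\frac{C}{\sqrt{Nw}} .$$

Both theorems hold for every unbiased sampling scheme that fills the places of a generation independently, so remainder or stratified sampling does not improve the exponent.

The square root is not what the classical theory of genetic drift suggests. If all plans in $G$ have the same payoffs, then $b$ immigrants from $G$ per generation give a rate of order $1/(Nw)$, in the spirit of Wright's rule of one migrant per generation (Genetics 16 (1931)). This is verified after Theorem 1. But if the plans in $G$ are equal only in the long run, Theorem 2 shows that a bounded number of immigrants can leave a rate of order $1/\ln^4N$. The best number of immigrants from $G$ is then about $\sqrt{Nw}$.

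For goodness the answer is exact. Let generation $t$ have size $N_t$ and immigration rate $u_t$. For roulette-wheel sampling and nontrivial $P_0$, Theorem 3 shows that the population is almost surely good in every regular environment if and only if

$$\sum_t\frac1{N_t}<\infty,\qquad\sum_tu_t<\infty,\qquad\sum_t\frac{u_t}{V_t}=\infty,\qquad\text{where }V_t=\sum_{s\ge t}\frac1{N_s}.\tag{1}$$

No monotonicity of the schedules is assumed.

Earlier guarantees for reproduction in arbitrary environments concern infinite populations. With immigration, the infinite plan is the fixed-share rule of Herbster and Warmuth (Machine Learning 32 (1998)). Comparison with a set of measure $w$ is suggested in Holland's note and was developed by Chaudhuri, Freund and Hsu (NIPS 2009). Selection was treated as a no-regret rule by Chastain, Livnat, Papadimitriou and Vazirani (PNAS 111 (2014)).

For finite populations, random immigrants were proposed by Grefenstette (PPSN 1992), and Dang, Jansen and Lehre (Algorithmica 78 (2017)) proved that populations track certain moving optima. The finite plan is also a particle filter. The known errors of order $T/N$ for such filters (Cérou, Del Moral and Guyader, Ann. Inst. H. Poincaré 47 (2011); Bérard, Del Moral and Doucet, Electron. J. Probab. 19 (2014)) rest on mixing hypotheses that rare immigration does not supply. Crisan and Míguez (Bernoulli 24 (2018)) perturb a fraction $N^{-1/2}$ of their particles for a different reason, to preserve the Monte Carlo rate. The first series in (1) is the one that governs fixation without selection (Donnelly, J. Appl. Probab. 23 (1986)).

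The proofs borrow two devices. One is the fractional linear bound for branching processes in varying environments (Agresti, J. Appl. Probab. 12 (1975)). The other is the method of fractional moments for multiplicative cascades and directed polymers (Kahane and Peyrière, Adv. Math. 22 (1976); Comets and Vargas, ALEA 2 (2006)).

(Theorem 1 also gives a statement about arithmetic averages. Given rewards $f_t:\mathfrak T\to[0,1]$ and $Nw\ge4$, put $s=(Nw)^{-1/3}$ and $u=s^2$, and reproduce according to $\mu_t=e^{sf_t}$. By Hoeffding's lemma, $\ln\bar\mu_t\le s\bar f_t+s^2/8$, where $\bar f_t$ is the mean reward of the population. Inequality (4) below then shows that in the long run the population's reward falls short of the average over $G$ by at most $19(Nw)^{-1/3}$ per generation.)

The *finite reproductive plan* is defined as follows. Generation $t$ is a list of $N$ plans, its *members*, with empirical distribution $\eta_t$. Write $\eta(f)=\int f\,d\eta$, so that $\bar\mu_t=\eta_t(\mu_t)$, and write $\mathbb E_t$ for expectation given the history through generation $t$. Given that history, the $N$ places of generation $t+1$ are filled independently, each by a copy of a current member or by an immigrant, in such a way that

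(i) each member $\tau$ leaves on average $(1-u)\mu_t(\tau)/\bar\mu_t$ copies;

(ii) on average $NuP_0(S)$ immigrants fall in each measurable set $S$.

Any such rule will be called a *sampling scheme*. In *roulette-wheel* sampling, which is the Wright–Fisher model, the places are identically distributed. Stochastic remainder sampling with replacement and stratified sampling also qualify, if each place is afterwards overwritten by an immigrant with probability $u$. The *descendants* of a member are its copies, their copies, and so on. For every scheme,

$$\mathbb E_t\,\eta_{t+1}(f)=\nu_t(f),\qquad\text{where }\ \nu_t(f)=(1-u)\frac{\eta_t(\mu_tf)}{\bar\mu_t}+uP_0(f).\tag{2}$$

The upper bounds use the independence of the places only through

**LEMMA 1.** *If the function $\phi\ge0$ on $\mathfrak T$ is determined by the history through generation $t$, then*

$$\mathbb E_t\,e^{-N\eta_{t+1}(\phi)}\le\exp\Big[-N\nu_t\Big(\frac\phi{1+\phi}\Big)\Big].$$

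PROOF. Let $Q_1,\dots,Q_N$ be the conditional laws of the places. Their average is $\nu_t$. The left side equals $\prod_i[1-Q_i(1-e^{-\phi})]$, which is at most $\exp[-N\nu_t(1-e^{-\phi})]$. Finally, $1-e^{-\phi}\ge\phi/(1+\phi)$. ▲

If the sequence $\bar\mu_t$ were prescribed, each immigrant would found a branching process. A large regret would then mean that many such processes had been given the chance to outgrow the population, and that all had failed. The difficulty is that $\bar\mu_t$ depends on these very processes. It is overcome by observing that the products $\prod_{s<t}\bar\mu_s$ need be known only up to a constant factor, so that a bounded amount of information per generation suffices.

**THEOREM 1.** *Let $1\le\mu_t\le b$ and $0<u<1$. Put $\Lambda=\max(4,b^2)$ and $\tilde u=-\ln(1-u)$. For every sampling scheme, every first generation and every $T$,*

$$\mathbb E\exp\Big\{\frac{Nu}{2\Lambda}\int_{\mathfrak T}\big[R_T(\tau)-\tilde uT-\ln(\Lambda N)\big]^+dP_0\Big\}\le e\,b^{2T}.\tag{3}$$

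*Consequently, almost surely, every set $G$ of measure $w>0$ satisfies*

$$\limsup_{T\to\infty}\frac1{wT}\int_GR_T\,dP_0\le\tilde u+\frac{4\Lambda\ln b}{Nuw}.\tag{4}$$

PROOF. Let $n=\max(1,\lfloor\ln2/\ln b\rfloor)$, so that $2\le b^{2n}\le\Lambda$. Put $W_t=\prod_{s<t}\bar\mu_s$. At the times $t=1,1+n,1+2n,\dots$, let $\hat W_t$ be the largest integral power of $b^n$ not exceeding $W_t$. At other times let $\hat W_t=\hat W_{t-1}$. Then

$$\hat W_1=1,\qquad\hat W_t\le W_t\le\Lambda\hat W_t .$$

Each update multiplies $\hat W$ by $1$ or by $b^n$. Hence the *record* $(\hat W_1,\dots,\hat W_{T+1})$ has at most $2^{T/n}\le b^{2T}$ possible values.

Fix one of them, $(h_1,\dots,h_{T+1})$, and let $A_t$ be the event that $\hat W_s=h_s$ for all $s\le t$. Define functions on $\mathfrak T$ by

$$\Gamma_t=\frac{(1-u)^{t-1}}{W_t}\prod_{s<t}\mu_s,\qquad g_t=\frac{(1-u)^{t-1}}{h_t}\prod_{s<t}\mu_s .$$

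The $g_t$ are not random, and they satisfy $g_1=1$ and $g_{t+1}\le bg_t$. On $A_t$ we have $g_t/\Lambda\le\Gamma_t\le g_t$. Both $A_{t+1}$ and $\Gamma_{t+1}$ are determined by the history through generation $t$. Working backwards in time, define

$$H_{T+1}=\frac{\Lambda N}{g_{T+1}},\qquad H_t=H_{t+1}+\frac\Lambda{g_{t+1}},\qquad\phi_t=\frac1{\Gamma_tH_t}.$$

The $H_t$ are not random either, and $g_tH_t\ge1$ for every $t$ because $\Lambda\ge b$.

On $A_{t+1}$ the function $\psi=\phi_{t+1}/(1+\phi_{t+1})=1/(1+\Gamma_{t+1}H_{t+1})$ satisfies the two inequalities

$$\frac{(1-u)\mu_t}{\bar\mu_t}\,\psi=\frac{\Gamma_{t+1}}{\Gamma_t}\,\psi=\frac1{\Gamma_t(\Gamma_{t+1}^{-1}+H_{t+1})}\ge\phi_t,$$

$$\psi\ge\frac1{2g_{t+1}H_{t+1}}=\frac{H_t-H_{t+1}}{2\Lambda H_{t+1}}\ge\frac1{2\Lambda}\ln\frac{H_t}{H_{t+1}}.$$

Put $e_t=\mathbb E[e^{-N\eta_t(\phi_t)};A_t]$. Apply Lemma 1, using the first inequality for the copies and the second for the immigrants. Since $A_{t+1}\subset A_t$, this gives

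$$e_{t+1}\le e_t\exp\Big[-\frac{Nu}{2\Lambda}P_0\Big(\ln\frac{H_t}{H_{t+1}}\Big)\Big].$$

Now $e_1\le1$. Also $\phi_{T+1}\le1/N$ on $A_{T+1}$, so $e_{T+1}\ge\mathbb P(A_{T+1})/e$. Therefore

$$\mathbb P(A_{T+1})\exp\Big[\frac{Nu}{2\Lambda}P_0\Big(\ln\frac{H_1}{H_{T+1}}\Big)\Big]\le e .$$

Since $H_1\ge\max(1,H_{T+1})$, on $A_{T+1}$ we have

$$\ln\frac{H_1}{H_{T+1}}\ge\Big[\ln\frac{g_{T+1}}{\Lambda N}\Big]^+\ge\Big[\ln\frac{\Gamma_{T+1}}{\Lambda N}\Big]^+=\big[R_T-\tilde uT-\ln(\Lambda N)\big]^+ .$$

Summing over the records proves (3). By Markov's inequality and the Borel–Cantelli lemma, the expression in braces in (3) is almost surely at most $2T\ln b+2\ln T$ for all large $T$. This gives (4). ▲

(Suppose that all plans $\tau\in G$ have the same payoffs and that $Nuw\ge b$. Let $n_t$ count the members in $G$. A sum $n$ of independent indicators satisfies $\mathbb E(1+n)^{-1}=\int_0^1\mathbb Ez^n\,dz\le1/\mathbb En$, and here $\mathbb E_tn_{t+1}\ge(1+n_t)(1-u)\mu_t(\tau)/\bar\mu_t$. So $\Gamma_t(\tau)/(1+n_t)$ is a positive supermartingale. It is almost surely bounded, and the regret rate is at most $\tilde u$. Thus the second term of (4) is absent in this case.)

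To show that the second term is needed in general, we require an estimate of how quickly a single favored individual can drive out a class of plans. Put $r=\sqrt b$. A common factor in the payoffs affects neither (i) nor the regret, so we may use payoffs in $[1/r,r]$.

**LEMMA 2.** *There are constants $C_0\ge1$ and $q_0,u_0\in(0,1)$, depending only on $b$, such that the following holds for all large $N$ and all $u\le u_0$, with $L=\lceil\log_r(C_0N)\rceil$. Suppose that at times $t_0,\dots,t_0+L-1$ the plans in a set $B$ pay $r$, those in a set $A$ pay $1/r$, and all others pay at most $1$. Given any history in which generation $t_0$ has a member in $B$, the probability is at least $q_0$ that its members in $A$ have no descendants in generation $t_0+L$.*

PROOF. Let $\sigma=r^{1/4}$ and $u_0=1-1/\sigma$, and choose $\alpha>0$ with $1+(r-1)\alpha\le\sigma$. Assume $\alpha N\ge1$. In generation $t_0+s$, let $X_s$ count the descendants in question and $Y_s$ the members in $B$; here $X_0$ counts the members in $A$ themselves. Let $\bar X_s$ and $\bar Y_s$ be the conditional means of $X_{s+1}$ and $Y_{s+1}$. When $Y_s\ge1$, requirement (i) gives

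$$\frac{\bar X_s}{\bar Y_s}\le r^{-2}\frac{X_s}{Y_s},\qquad\bar Y_s\ge\frac{(1-u)rY_s}{1+(r-1)Y_s/N}.\tag{5}$$

Put $y_s=\min(\sigma^s,\alpha N)$ and $\delta_s=(1-1/\sigma)y_s^{-1/3}$. The last expression in (5) increases with $Y_s$, so $Y_s\ge y_s$ implies $\bar Y_s\ge\sigma^2y_s$.

Let $F_n$ be the event that $Y_{s+1}\ge(1-\delta_s)\bar Y_s$ for all $s<n$. By induction, $Y_n\ge y_n$ on $F_n$. By Chernoff's inequality, on $F_s$ the conditional probability of $F_{s+1}$ is at least

$$1-\exp(-\delta_s^2y_s/2)=1-\exp(-cy_s^{1/3}).$$

For $n\le N^{1/3}$ we have $\sum_{s<n}y_s^{-1/3}\le C$. Hence there are constants $q_0>0$ and $C_1\ge1$ such that, for these $n$,

$$\mathbb P(F_n)\ge2q_0,\qquad\prod_{s<n}(1-\delta_s)^{-1}\le C_1 .$$

By the first inequality in (5),

$$\mathbb E[X_{s+1}/Y_{s+1};F_{s+1}]\le(1-\delta_s)^{-1}r^{-2}\,\mathbb E[X_s/Y_s;F_s].$$

Since $X_0/Y_0\le N$ and $Y_n\le N$, it follows that $\mathbb P(X_n\ge1,\,F_n)\le C_1N^2r^{-2n}$. Take $C_0=\sqrt{C_1/q_0}$ and $n=L$, which is at most $N^{1/3}$ for large $N$. Then $\mathbb P(X_L=0)\ge2q_0-q_0$. ▲

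The main environment in the next proof divides $G$ into small groups and attacks them in turn. The payoff of one group falls while that of a decoy rises, and the decoy may drive the group out. The group then makes up its whole loss, but it is so small that an immigrant from it is seldom present to profit.

**THEOREM 2.** *For every $b>1$ there are positive constants $c,w_0,N_0$ with the following property. Let $P_0$ be nonatomic, $N\ge N_0$ and $0<u<1$, and let $G$ have measure $w\in(0,w_0]$. Then there is a periodic environment with payoffs in $[1,b]$ in which, for every sampling scheme and every first generation, almost surely*

$$\liminf_{T\to\infty}\frac1T\inf_{\tau\in G}R_T(\tau)\ge c\Big(u+\frac1{(1+Nuw)\ln^4N}\Big).\tag{6}$$

PROOF. It suffices to attain each of the two terms separately and then take the better environment. Take $w_0\le1/2$ and put $m=Nuw$.

If $G$ always pays $r$ and its complement pays $1/r$, then $\ln(r/\bar\mu_t)\ge(1-1/b)(1-\eta_t(G))$. By (2), $\mathbb E_{t-1}[1-\eta_t(G)]\ge u/2$. The strong law for bounded martingale differences gives the rate $cu$. This *static* environment also attains the second term when $u>u_0$. So assume $u\le u_0$, and let $L$ be as in Lemma 2.

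*First suppose that $m\le c_1/L$*, where $c_1\le1$ is a small constant. Put

$$n_1=\lceil2/(Nu)\rceil,\qquad\ell_1=n_1+L,\qquad\ell_2=\lceil8/q_0\rceil\ell_1 .$$

In each period let $G$ pay $1/r$ and its complement $r$ for $\ell_1$ generations, and then exchange the payoffs for $\ell_2$ generations.

Whatever the state at the start of a period, with probability at least $1/2$ one of the next $n_1$ generations contains an immigrant from outside $G$. Apply Lemma 2 at the first such generation. The probability that any immigrant from $G$ arrives during the period is at most

$$m(\ell_1+\ell_2)\le C(w+mL)\le q_0/4,$$

provided $w_0$ and $c_1$ are small. So with probability at least $q_0/4$, the set $G$ is unrepresented throughout the second part of the period.

For $\tau\in G$, each increment of regret is at least $-\ln b$ in the first part. In the second part it is nonnegative, and equals $\ln b$ when $G$ is unrepresented. The conditional mean regret per period is thus at least $(q_0\ell_2/4-\ell_1)\ln b\ge\ell_1\ln b$. The strong law gives a rate bounded below by a constant.

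*Now suppose that $m>c_1/L$.* With constants $c_2,c_3\le1/2$ to be chosen in that order, put

$$\beta=c_2\min(1,Nu),\qquad\epsilon=\frac{q_0\beta}{4L},\qquad\theta=c_3\epsilon,\qquad K=\Big\lceil\frac m\theta\Big\rceil,\qquad\ell=3L .$$

We shall obtain the rate $\epsilon/(4K\ell)$. This suffices, because

$$\frac\epsilon{K\ell}\ge\frac{c\beta^2}{(m+\theta)L^3}\ge\frac c{(1+m)L^4}.$$

The last step is clear if $Nu\ge1$. If $Nu<1$, it follows from $m+\theta\le C\beta$ and $\beta\ge c/L$.

If $u\ell>\theta/K$, the static environment already gives a rate of this order. So we may assume $u\ell\le\theta/K$. Since $\theta\le Nu$ and $Nu>c_1/L$, we then have

$$u\ell\le\theta/K,\qquad K\le N/\ell,\qquad K/\theta\le N/(3c_1).\tag{7}$$

In the rest of the proof the constants $C$ do not depend on $c_2$ or $c_3$.

Divide $G$ into sets $G_1,\dots,G_K$ of equal measure, so that $uP_0(G_j)\le\theta/N$. Let $G_0$ be the complement of $G$, and choose a decoy set $B\subset G_0$ with $uP_0(B)=\beta/N$. Put $k=\lceil\log_rK\rceil\le L$. Time is divided into *cycles* of length $\ell$, assigned to $i=1,\dots,K$ in rotation. In a cycle assigned to $i$ the payoffs are as follows.

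| Plans | First $L$ generations | Next $L$ | Last $L$ |
|---|---|---|---|
| $G_i$ | $r$ for $k$ generations, then $1$ | $1/r$ | $r$ for $L-k$ generations, then $1$ |
| $G\setminus G_i$ | $1$ | $1$ | $1$ |
| $B$ | $1/r$ | $r$ | $1/r$ |
| $G_0\setminus B$ | $1/r$ | $1/r$ | $1/r$ |

The payoffs of every plan in $G$ have product $1$ over every cycle. We must show that the product of the population's mean payoffs decays exponentially.

Consider one cycle, number its generations from $0$, and condition on the history through generation $0$. Put

$$x_j=\eta_0(G_j),\qquad a_t=\prod_{0\le s<t}\mu_s,\qquad Z_t=\prod_{0\le s<t}\frac{\bar\mu_s}{1-u}.$$

By (2), $\mathbb E_t[Z_{t+1}\eta_{t+1}(f)]=Z_t\eta_t(\mu_tf)+uZ_{t+1}P_0(f)$. Iteration gives

$$\mathbb E[Z_t\eta_t(f)]=\eta_0(a_tf)+u\sum_{s=1}^t\mathbb E[Z_s]\,P_0(fa_t/a_s).\tag{8}$$

By (i), the first term is the contribution of the descendants of generation $0$, which we call *old*. The sum is the contribution of the other members, which we call *new*.

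We first bound the new contribution. Outside $G_i\cup B$ the function $a_t$ is nonincreasing in $t$. Summing geometric series, and using $r^L\le CN$ and (7), we find

$$\text{on }B:\qquad a_\ell\le a_t\le1,\qquad\sum_{s=1}^{\ell}a_s^{-1}\le CN;$$

$$\text{on }G_i:\qquad a_\ell=1,\qquad a_t\le rK,\qquad\sum_{s=1}^{\ell}a_s^{-1}\le\ell+Cr^{L-k}\le CN/K .$$

Hence, for all $t\le\ell$,

$$u\sum_{s=1}^tP_0(a_t/a_s)\le u\ell+C\beta+C\theta\le\tfrac12,$$

once $c_2$ is small enough. Taking $f=1$ in (8) now gives

$$\max_{t\le\ell}\mathbb EZ_t\le2\max_{t\le\ell}\eta_0(a_t)\le2(1+rKx_i).$$

At the end of the cycle there is a better bound. Since $a_\ell/a_s\le1$ outside $G_i$,

$$u\sum_{s=1}^\ell P_0(a_\ell/a_s)\le u\ell+C\theta/K\le C\theta/K .$$

Split $Z_\ell\eta_\ell(G_j)=O_j+I_j$ into its old and new parts. The last two displays and (8) give

$$\sum_{j=0}^K\mathbb EI_j\le C\theta(x_i+1/K).\tag{9}$$

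For the old parts, (8) gives $\mathbb EO_j=x_j$ for $j\ge1$, and $\mathbb EO_0\le r^{-L}x_0$.

The attack has no effect on the mean of $O_i$, but it lowers a fractional moment. Generation $L$ contains an immigrant from $B$ with probability at least $1-e^{-\beta}\ge\beta/2$. Lemma 2 therefore gives

$$\mathbb P(O_i=0)\ge q_0\beta/2=2L\epsilon .$$

Let $\gamma=1-1/L$. By Hölder's inequality,

$$\mathbb EO_i^\gamma\le\mathbb P(O_i>0)^{1/L}(\mathbb EO_i)^\gamma\le e^{-2\epsilon}x_i^\gamma .$$

By Jensen's inequality, $\mathbb EO_j^\gamma\le x_j^\gamma$ for the other $j\ge1$, and $\mathbb EO_0^\gamma\le e^{-\epsilon}x_0^\gamma$ for large $N$. By (7) and $N^{1/L}\le r$, each of $(K+1)^{1/L}$, $\theta^{-1/L}$ and $(K/\theta)^{1/L}$ is at most $C$. So (9) and concavity give

$$\sum_j\mathbb EI_j^\gamma\le(K+1)^{1/L}\Big(\sum_j\mathbb EI_j\Big)^\gamma\le C\theta(x_i^\gamma+1/K).$$

These estimates combine into a single potential. At the start of any cycle, let $Z$ be the product of $\bar\mu_s/(1-u)$ over all earlier times. For $j\ge1$ let $d_j\in\{0,\dots,K-1\}$ be the number of cycles that must pass before one assigned to $j$ begins, and let $d_0=0$. Define

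$$\Phi=\sum_{j=0}^Ke^{\epsilon d_j/K}\big(Z\,\eta(G_j)\big)^\gamma,$$

where $\eta$ is the current empirical distribution. Note that $\Phi\ge Z^\gamma$.

Over a cycle assigned to $i$, the number $d_i$ goes from $0$ to $K-1$, and every other $d_j$ with $j\ge1$ falls by one. Using $(O_j+I_j)^\gamma\le O_j^\gamma+I_j^\gamma$, we find that the next value $\Phi'$ has conditional mean

$$\mathbb E\Phi'\le e^{-\epsilon/K}\big[\Phi-(1-e^{-\epsilon})(Zx_i)^\gamma\big]+C\theta\big[(Zx_i)^\gamma+Z^\gamma/K\big].$$

Choose $c_3$ so that $C\theta\le\epsilon/4$ here. As $\epsilon\le1/4$, the total coefficient of $(Zx_i)^\gamma$ is then negative, and $e^{-\epsilon/K}\le1-\epsilon/(2K)$. Thus

$$\mathbb E\Phi'\le\Big(1-\frac\epsilon{4K}\Big)\Phi .$$

After $n$ cycles, therefore, $\mathbb EZ^\gamma=O(e^{-n\epsilon/(4K)})$. By Markov's inequality and the Borel–Cantelli lemma, $\limsup n^{-1}\ln Z\le-\epsilon/(4K)$ almost surely. For every $\tau\in G$ we have $R_{n\ell}(\tau)\ge-\ln Z$, and the regret changes by at most $\ell\ln b$ within a cycle. This gives the rate $\epsilon/(4K\ell)$. ▲

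It remains to decide when the total loss is finite. Let generation $t$ now have $N_t$ places and immigration rate $u_t\in[0,1]$, and let the first generation be drawn independently from $P_0$. The mean number of copies in (i) is multiplied by $N_{t+1}/N_t$. Then (2) and Lemma 1 hold with $N=N_{t+1}$ and $u=u_{t+1}$. Payoffs are no longer required to be bounded below.

**THEOREM 3.** *If the schedules satisfy (1), then under every sampling scheme the population is almost surely good in every regular environment.*

*Conversely, suppose that (1) fails, that sampling is by roulette wheel, and that some set $G$ has $0<P_0(G)<1$. Then there is a regular environment, with payoffs $1/2$ and $1$, in which with positive probability the population is not good.*

PROOF. Assume (1). Dividing by $\mu_t^{\ast}$, we may suppose that $\mu_t^{\ast}=1$. Choose $t_0$ with $u_t<1$ for all $t>t_0$, and for $t\ge t_0$ put

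$$v_t=\prod_{s\ge t}(1-u_{s+1})\mu_s,\qquad x_t=\eta_t(v_t).$$

The functions $v_t$ take values in $[0,1]$, increase with $t$, and are positive on the good plans. So $a=P_0(v_{t_0})>0$. By (2),

$$\mathbb E_tx_{t+1}=\nu_t(v_{t+1})\ge x_t/\bar\mu_t+au_{t+1}.\tag{10}$$

Thus $x_t$ is a submartingale in $[0,1]$. It has a limit $x_\infty$, and $\mathbb E\sum_{t\ge t_0}x_t(1-\bar\mu_t)\le1$. The population is therefore almost surely good on the event $x_\infty>0$.

Fix $\delta>0$ and put $D_t=\delta+V_{t+1}$, so that $D_t=D_{t+1}+1/N_{t+1}$. The function $\phi=v_{t+1}/(N_{t+1}D_{t+1})$ satisfies $N_{t+1}\phi/(1+\phi)\ge v_{t+1}/D_t$. Lemma 1 and (10) give

$$\mathbb E_t\,e^{-x_{t+1}/D_{t+1}}\le e^{-x_t/D_t}\,e^{-au_{t+1}/D_t}.$$

Hence

$$\mathbb P(x_\infty=0)\le\mathbb Ee^{-x_\infty/\delta}\le\exp\Big[-a\sum_{t>t_0}\frac{u_t}{\delta+V_t}\Big].$$

The right side tends to $0$ with $\delta$, which proves the first assertion.

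For the converse, let $G$ always pay $1$ and let its complement pay $1/\kappa_t$, where $\kappa_t\in\{1,2\}$. Every such environment is regular. If $\sum u_t=\infty$, take $\kappa_t=2$ throughout. The fractions of places filled by immigrants from outside $G$ are independent variables in $[0,1]$ whose means have infinite sum. Their sum, and with it the total loss, is almost surely infinite.

Suppose then that $\sum u_t<\infty$, and put $d_t=\min(V_{t+1},1)/16$. Whichever of the other two conditions in (1) fails, $\sum u_{t+1}/d_t$ converges. Choose $t_0$ so that

$$\sum_{t\ge t_0}u_{t+1}/d_t\le\tfrac12 .$$

Put $\kappa_t=1$ for $t<t_0$. Starting from $D_{t_0}=d_{t_0}$, define recursively

$$\kappa_t=\begin{cases}2&\text{if }D_t=d_t,\\1&\text{otherwise,}\end{cases}\qquad D_{t+1}=\max\Big(d_{t+1},\ \kappa_tD_t-\frac1{4N_{t+1}}\Big).$$

Then $d_t\le D_t\le1/8$. Moreover $\kappa_t=2$ infinitely often. For if $t$ were the last such time, $D_s$ would tend to $2d_t-V_{t+1}/4<0$.

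We shall use the inequality

$$-\ln\big(1-p(1-e^{-y})\big)\le\frac{py}{1+y/4}\qquad(0\le p\le\tfrac12,\ y\ge0).\tag{11}$$

By convexity in $p$ it suffices to check this at $p=1/2$. There both sides vanish at $y=0$, and the inequality between their derivatives is equivalent to $1+e^y\ge2(1+y/4)^2$, which holds.

Now let $x_t=\eta_t(G)$. If $t\ge t_0$ and $x_t\le D_t$, then $N_{t+1}x_{t+1}$ is conditionally binomial with success probability $p\le\kappa_tx_t+u_{t+1}\le1/2$. Apply (11) with $y=1/(N_{t+1}D_{t+1})$ to obtain

$$\mathbb E_t\,e^{-x_{t+1}/D_{t+1}}\ge\exp\Big[-\frac p{D_{t+1}+1/(4N_{t+1})}\Big]\ge\exp\Big[-\frac p{\kappa_tD_t}\Big]\ge e^{-x_t/D_t}-\frac{u_{t+1}}{d_t}.$$

The event $x_{t_0}=0$ has positive probability; condition on it. Stop the process $1-e^{-x_t/D_t}$ at the first time that $x_t>D_t$. By the last display its mean never exceeds $1/2$, so the probability that it is ever stopped is at most $\frac12(1-1/e)^{-1}<1$. With positive probability, then, $x_t\le1/8$ for all $t\ge t_0$. On that event the population loses at least $7/16$ at each of the infinitely many times with $\kappa_t=2$. ▲

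If $\sum1/N_t$ converges, then $u_t=1/N_t$ satisfies (1), by the Abel–Dini theorem (Knopp, *Theory and application of infinite series*, Chapter IX). So for the roulette wheel, some immigration schedule preserves Holland's theorem exactly when $\sum1/N_t<\infty$, and an average of one immigrant per generation is then enough. Linear growth of the population does not suffice, while growth like $t\ln^2t$ does.

The proof of Theorem 1 uses only a lower bound on $\nu_t$. It therefore still applies if each copy is independently subjected, with probability $\chi<1$, to crossover, mutation or any other operator that leaves the places independent; one replaces $\tilde u$ by $\tilde u-\ln(1-\chi)$. Two questions remain open: the correct power of the logarithm in (6), and whether an immigration rate that responds to the history can improve on the square root.
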